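# Spikes and Wave Packets in Sparse Microcanonical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the samples of maximum entropy microcanonical models conditioned on an $\mathbf l^1$ norm and on the $\mathbf l^2$ norms of finitely many convolutions, over a grid of $d$ points in dimension $\ell$. In the sparse regime, Gibbs measures miss part of the prescribed energy. Without convolutions, the missing energy is known to sit on one coefficient. We prove that with convolutions it is carried by a condensate of asymptotically minimal Gibbs energy, whose shape we identify in two phases.

In the first phase, the condensate is a group of spikes which solves an $\mathbf l^1$ phase retrieval problem. In the second, it is a single wave packet of width $d^{1/(\ell+4)}$, whose envelope is the compactly supported extremal of Nash's inequality. For the Ising energy vector in dimensions one and two we obtain the whole sparse phase diagram. A third width $d^{1/(\ell+8)}$ appears at the transition, with an explicit constant.

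## 1 Introduction

A maximum entropy microcanonical model draws a signal uniformly among those having prescribed energies. Bruna and Mallat [6] proposed such models for sparse processes, with energies built from $\mathbf l^1$ norms and from $\mathbf l^2$ norms of filtered signals. One of their arguments is that these models remain defined when the data are too sparse for a macrocanonical model. This paper asks what a sample looks like in that regime.

The example behind their argument is due to Chatterjee [8]. If $d^{-1}\|x\|_1=y_0$ and $d^{-1}\|x\|^2=y_1>2y_0^2$, then a typical signal is a Laplace noise with one coefficient of order $\sqrt d$. This effect is called constraint-driven condensation in physics [18]. Nam [16] extended it to several constraints which are sums of single-site functions. These energies are invariant under permutations of the grid, so the condensate has no geometry.

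Extended condensates were found in one-dimensional mass transport models with pair interactions [11, 19]. Chatterjee [9] also showed that a microcanonical ensemble of the focusing Schrödinger equation produces a soliton, in a continuum limit. In our problem all the competing shapes have the same entropy rate. The choice between them is made at a subextensive order, which equivalence of ensembles at the level of entropy rates does not see.

Section 2 splits a sparse energy vector into the mean energy of a Gibbs measure and an excess. The Gibbs energy has the form $\lambda\|x\|_1+\langle x,Qx\rangle$, where $Q$ is a convolution whose symbol has zeros. Section 3 proves that the large coefficients of a sample carry the excess at the least possible Gibbs energy. The result holds for any finite family of finitely supported filters, and for very thin microcanonical sets.

Section 4 solves the resulting variational problem. When $Q=0$ we obtain spikes. When $Q$ has one nondegenerate well, at a zero or irrational frequency, we obtain one wave packet. Its envelope is the function found by Carlen and Loss [7] in their computation of the sharp Nash constant. Filters of bounded support thus create a coherent structure of unbounded size. Section 5 locates the transition between the two phases for models with three energies, including the Ising energy vector of [6].

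**Notation.** Signals are real and defined on $\Lambda_d=(\mathbb Z/n\mathbb Z)^\ell$, with $d=n^\ell$. We write $\|x\|$ for the Euclidean norm. A *symbol* is a real even trigonometric polynomial on $(\mathbb R/2\pi\mathbb Z)^\ell$, and the same letter denotes its convolution operator. Integrals over frequencies use the uniform probability measure. Constants $c,C>0$ do not depend on $d$.

## 2 Sparse Microcanonical Models

Section 2.1 defines the models. Section 2.2 identifies the part of the energy which a Gibbs measure can carry.

### 2.1 Energy Vectors

Let $A=(A_1,\dots,A_K)$ be linearly independent symbols, with $A_1=1$. The energy vector is

$$\Phi_d(x)=(\phi_0(x),\dots,\phi_K(x))=d^{-1}\big(\|x\|_1,\langle x,A_1x\rangle,\dots,\langle x,A_Kx\rangle\big).$$

For a finitely supported filter $\psi$, the energy $\|x\star\psi\|^2$ has the symbol $(|\hat\psi(\omega)|^2+|\hat\psi(-\omega)|^2)/2$. This framework therefore contains the Ising energy vector and its wavelet $\mathbf l^2$ version from [6, Section 5.3].

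Fix any norm $|\cdot|$ on $\mathbb R^{K+1}$ and put $\Omega_d(y,\epsilon)=\{x:|\Phi_d(x)-y|\le\epsilon\}$. Throughout, $X$ is uniform on $\Omega_d(y,\epsilon_d)$, where

$$\epsilon_d\to0,\qquad \log(1/\epsilon_d)=o(\sqrt d).\tag{1}$$

Our proofs show that this set has positive volume for large $d$.

Quadratic energies belong to the closed convex cone

$$\mathcal C=\Big\{\int A\,d\mu:\ \mu\text{ a finite nonnegative measure on frequencies}\Big\}.$$

Write $y=(y_0,y')$. The target $y$ is *sparse* if $y_0>0$, if $y'$ is interior to $\mathcal C$, and if $y_1>2y_0^2$. The *condensate* of a signal is defined by thresholding:

$$x^\sharp(u)=x(u)\,1_{|x(u)|>\log^2d}.$$

### 2.2 Macrocanonical Background and Excess Energy

We identify $\beta=(\lambda,\beta_1,\dots,\beta_K)$ with $(\lambda,Q)$, where $Q=\sum_k\beta_kA_k$. For $e\in\mathbb R^K$ we write $Q\cdot e=\sum_k\beta_ke_k$. On $\mathcal B=\{\lambda>0,\ Q\ge0\}$, define

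$$H_\beta(x)=\lambda\|x\|_1+\langle x,Qx\rangle=d\,\beta\cdot\Phi_d(x),\qquad \nu_\beta(dx)=\mathcal Z^{-1}e^{-H_\beta(x)}dx.$$

Let $p_d(\beta)=d^{-1}\log\mathcal Z$ and $m_d(\beta)=\mathbb E_{\nu_\beta}\Phi_d=-\nabla p_d(\beta)$.

**Proposition 2.1.**

*(i) The functions $p_d$ and $m_d$ converge, uniformly on compact subsets of $\mathcal B$, to a strictly convex function $p$ and to $m=-\nabla p$.*

*(ii) If $\ell\le2$, every sparse target has a unique decomposition*

$$y=m(\beta)+(0,e),\qquad\beta\in\mathcal B,\quad e\in\mathcal C\setminus\{0\},\quad Q\cdot e=0.\tag{2}$$

*(iii) In any dimension, suppose that (2) holds and that $z_d\to y$. For large $d$ we have $z_d=m_d(\beta_d)+(0,e_d)$, with $\beta_d\in\mathcal B$, $e_d\in\mathcal C$, $Q_d\cdot e_d=0$ and $(\beta_d,e_d)\to(\beta,e)$.*

The proof is in Appendix B. We call $e$ the *excess*. If $e=\int A\,d\mu$, then $Q\cdot e=0$ says that $\mu$ is supported on the zeros of $Q$. This specifies the frequencies of the condensate, but not its distribution in space.

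## 3 A Least Energy Principle

We compare the condensate of a sample with a deterministic signal which carries the excess.

**Definition 3.1.** Let $z_d$ be bounded in $\mathbb R^{K+1}$. A *trial sequence* for $z_d$ consists of parameters $\beta_d=(\lambda_d,Q_d)$ in a compact subset of $\mathcal B$, and of signals $f_d$, such that $s_d=H_{\beta_d}(f_d)$ satisfies, for large $d$,

$$c\sqrt d\le s_d\le d^{1-c},\qquad m_d(\beta_d)+\Phi_d(f_d)=z_d+o\big(\sqrt{s_d/d}\big).\tag{3}$$

Given a trial sequence, let $\mathcal G_d(\delta)$ be the set of signals $x$ with the following two properties.

- For $1\le k\le K$, we have $|\phi_k(x^\sharp)-\phi_k(f_d)|\le\delta$.
- There are signals $F,F'$, both within Euclidean distance $\delta\sqrt d$ of $x^\sharp$, such that
$$\lambda_d\|F'\|_1+\langle F,Q_dF\rangle\le(1+\delta)s_d.\tag{4}$$

Up to small Euclidean errors, such a condensate has the quadratic energies of $f_d$ and costs no more than $f_d$. Set $\eta_d=\min(\epsilon_d/2,d^{-2})$.

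**Theorem 3.2.**

*(i) For any trial sequence, any $\delta>0$ and large $d$, the set $\Omega_d(z_d,\eta_d)$ has positive volume and*

$$\mathrm{vol}\big(\Omega_d(z_d,2\eta_d)\setminus\mathcal G_d(\delta)\big)\le e^{-\delta s_d/2}\,\mathrm{vol}\,\Omega_d(z_d,\eta_d).$$

*(ii) Let $\mathcal A_d$ be Borel sets of signals. Suppose that every sequence with $|z_d-y|\le\epsilon_d$ has a trial sequence such that $\mathcal G_d(\delta)\subset\mathcal A_d$ for some $\delta>0$ and all large $d$. Then $\mathrm{Prob}(X\in\mathcal A_d)\to1$.*

The proof is in Appendix C. It writes $\nu_\beta$ as a mixture of Gaussian measures. This representation goes back to [1], and its combination with correlation inequalities comes from [10, 3]. For product measures with heavy tails, large deviations obtained by translating a typical sample were studied by Augeri [2]. Here the background interacts, and the translated sample must also be brought into a thin microcanonical set.

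## 4 Shape of the Condensate

Section 4.1 treats the case $Q=0$, and Section 4.2 the case of an isolated well. Both results hold in every dimension.

### 4.1 Spikes

When $Q=0$, the background is a Laplace white noise and the excess is $e=y'-2y_0^2\int A$. Consider the phase retrieval problem

$$I(e)=\inf\big\{\|g\|_1:\ g\text{ finitely supported on }\mathbb Z^\ell,\ \langle g,A_kg\rangle=e_k\text{ for all }k\big\}.\tag{5}$$

To *unroll* a periodic signal is to restrict it to a cube of side $n$ in $\mathbb Z^\ell$ and extend it by zero.

**Theorem 4.1.** *Suppose that $y_0>0$ and that $e=y'-2y_0^2\int A$ is interior to $\mathcal C$. For each $\delta>0$, with probability tending to one, an unrolling of $X^\sharp/\sqrt d$ is within Euclidean distance $\delta$ of a signal $g$ which is feasible for (5) and satisfies $\|g\|_1\le I(e)+\delta$.*

The proof is in Appendix D. Outside its $j$ largest coefficients, $g$ has squared norm at most $\|g\|_1^2/j$. Up to an arbitrarily small fraction, the excess is thus carried by a bounded number of sites.

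### 4.2 Wave Packets

**Definition 4.2.** A symbol $Q\ge0$ has a *simple well* at $\omega_0$ if its zero set is $\{\omega_0,-\omega_0\}$, if $\Sigma=\frac12\nabla^2Q(\omega_0)$ is positive definite, and if $\omega_0=0$ or $\omega_0\notin2\pi\mathbb Q^\ell$. We set $\kappa=1$ if $\omega_0=0$, and $\kappa=2\sqrt2/\pi$ otherwise.

A packet of width $L$ and squared norm $d$ has an $\mathbf l^1$ norm of order $\sqrt{dL^\ell}$. In a simple well, its quadratic cost is of order $d/L^2$. Balancing the two suggests $L=d^{1/(\ell+4)}$, with an envelope which minimizes

$$\mathcal E(G)=\kappa\lambda\int_{\mathbb R^\ell}|G|+\int_{\mathbb R^\ell}|\Sigma^{1/2}\nabla G|^2\qquad\text{subject to}\quad\int_{\mathbb R^\ell}|G|^2=w.\tag{6}$$

**Nash envelopes.** Let $\zeta$ be the first positive zero of the Bessel function $J_{\ell/2}$, and let $v_\ell$ be the volume of the unit ball. Define

$$N(t)=1-\frac{|t|^{1-\ell/2}J_{\ell/2-1}(\zeta|t|)}{J_{\ell/2-1}(\zeta)}\quad\text{for }|t|\le1,\qquad N(t)=0\quad\text{for }|t|>1.$$

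This function is $C^{1,1}$ and positive in the open unit ball. For $\ell=1$ it equals $1+\cos\pi t$ on $[-1,1]$. Carlen and Loss [7] proved that equality holds in the sharp Nash inequality

$$\|G\|_2^{2+4/\ell}\le C_\ell\,\|\nabla G\|_2^2\,\|G\|_1^{4/\ell}$$

exactly for the multiples of translates and dilates of $N$; see also [5, Theorem 1.1]. Given $\Sigma$ and $w$, we write

$$G_r(t)=\alpha\,N(\Sigma^{-1/2}t/r),\qquad\text{with }\alpha>0\text{ such that }\int G_r^2=w.$$

We say that $X$ *condenses on $G$ at scale $L$ and frequency $\omega_0$* if the following holds for every $\delta>0$. With probability tending to one, there are a center $u_0$ and a carrier $\chi$ such that

$$\sum_{u\in\Lambda_d}\Big|X^\sharp(u)-\sqrt{d/L^\ell}\;G\Big(\frac{u-u_0}{L}\Big)\chi(u-u_0)\Big|^2\le\delta d.\tag{7}$$

Here $u-u_0$ is taken in $[-n/2,n/2)^\ell$. If $\omega_0=0$, the carrier is the constant $1$ or $-1$. Otherwise $\chi(u)=\sqrt2\cos(\omega\cdot u+\varphi)$, with $|\omega-\omega_0|\le\delta$.

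**Theorem 4.3.** *Suppose that $y$ has the decomposition (2), and that $Q$ has a simple well at $\omega_0$. Let $w=e_1$. Then $X$ condenses on $G_r$ at frequency $\omega_0$ and scale $L=d^{1/(\ell+4)}$, where*

$$r^{\ell+4}=\frac{8\,\zeta^4\,w}{(\ell+2)\,v_\ell\,\kappa^2\lambda^2\sqrt{\det\Sigma}}.\tag{8}$$

The proof is in Appendix E. The packet has an amplitude of order $d^{2/(\ell+4)}$ and an ellipsoidal support. The filters set its frequency, its axes and its size, but the profile $N$ depends only on $\ell$. Every choice of $\lambda>0$, of $w>0$ and of a symbol $Q$ with a simple well in the span of the $A_k$ occurs, for the target $y=m(\beta)+(0,wA(\omega_0))$.

## 5 Ising and Wavelet Energies

With three energies, the phase can be read directly from the target. Let $P$ be a symbol with a simple well at $\omega_0$, normalized by $\int P=1$, and consider

$$\Phi_d(x)=d^{-1}\big(\|x\|_1,\ \|x\|^2,\ \langle x,Px\rangle\big).$$

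In this section, $G_r$ is defined with $\Sigma=\frac12\nabla^2P(\omega_0)$. We put $V=8\int P^2-4>0$.

**Theorem 5.1.** *Let $y_0>0$, $y_1>2y_0^2$ and $0<y_2\le y_1$.*

*(i) If $y_2>2y_0^2$, then the condensate consists of spikes as in Theorem 4.1, with $e=(y_1-2y_0^2,\ y_2-2y_0^2)$.*

*(ii) If $y_2=2y_0^2$ and $\epsilon_d=o(d^{-2/(\ell+8)})$, then $X$ condenses on $G_r$ at frequency $\omega_0$ and scale $L=d^{1/(\ell+8)}$, with*

$$w=y_1-2y_0^2,\qquad r^{\ell+8}=\frac{8\,\ell^2\zeta^8\,w^3}{(\ell+2)^3\,v_\ell\,\kappa^2V^2y_0^6\sqrt{\det\Sigma}}.\tag{9}$$

*(iii) If $y_2<2y_0^2$ and $\ell\le2$, then (2) holds with $Q=bP$ for some $b>0$. Hence $X$ condenses on a Nash envelope at frequency $\omega_0$ and scale $L=d^{1/(\ell+4)}$.*

The proof is in Appendix F. In case (ii), the Laplace background already uses all of the third energy. The packet must borrow its share from Gaussian fluctuations of the background. A competition between a droplet and such fluctuations also governs droplet formation in lattice gases [4].

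**Ising energy.** Take $P=1-\ell^{-1}\sum_i\cos\omega_i$. Then $\Phi_d$ is an invertible linear transform of the Ising energy vector of [6], and $y_2\le y_1$ means that neighbors are nonnegatively correlated. For even $n$, multiplication by $(-1)^{u_1+\dots+u_\ell}$ reduces negative correlations to this case. Theorem 5.1 thus covers every sparse target when $\ell\le2$. For images, it gives the following orders of magnitude.

| Target | Condensate | Size | Amplitude |
|---|---|---|---|
| $y_2>2y_0^2$ | spikes solving (5) | $O(1)$ sites | $d^{1/2}$ |
| $y_2=2y_0^2$ | one round Nash bump | diameter $d^{1/10}$ | $d^{2/5}$ |
| $y_2<2y_0^2$ | one round Nash bump | diameter $d^{1/6}$ | $d^{1/3}$ |

**Wavelet energy.** Suppose that the third energy is $\|x\star\psi\|^2$, and that its symbol $A_2$ reaches its maximum only at a nondegenerate pair $\pm\omega_0\notin2\pi\mathbb Q^\ell$. The theorem applies with $P$ proportional to $\max A_2-A_2$. Case (iii) then corresponds to a large wavelet energy. The model does not meet this constraint with large copies of $\psi$. It builds one much longer packet, at the peak frequency of $\psi$.

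## 6 Conclusion

The $\mathbf l^1$ constraint concentrates the excess energy in space, while the filter constraints concentrate it in frequency. Sparse microcanonical models resolve this conflict by minimizing a Gibbs energy. In a simple well, Nash's inequality is the relevant uncertainty principle, and the condensate attains it.

Theorem 3.2 makes no assumption on the zeros of $Q$, but we have not determined the shape for several wells, degenerate wells or general rational frequencies. For $\ell\ge3$ we have not characterized the targets which satisfy (2). Energies containing $\mathbf l^1$ norms of wavelet or scattering coefficients also remain open.

## Appendix A. Estimates on the Gibbs Measures

We write $\nu=\nu_\beta$. Constants are uniform for $\beta$ in a compact subset of $\mathcal B$, and $d$ is large. A vector $\sigma$ is identified with a diagonal matrix, and $\mathbf 1_u$ is the basis vector at the site $u$.

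**Lemma A.1.** *Let $Q$ be any positive semidefinite matrix. One can couple $x\sim\nu$ with $\sigma\in(0,\infty)^d$ so that, given $\sigma$, the signal $x$ is centered Gaussian with covariance $M(\sigma)=(\sigma^{-2}+2Q)^{-1}\le\sigma^2$. Moreover:*

*(i) If $g\ge0$ increases in each coordinate, then $\mathbb Eg(\sigma)\le\mathbb Eg(\sigma^0)$, where $\sigma^0$ has independent coordinates of density $\lambda^2te^{-\lambda^2t^2/2}$. In particular, $\mathrm{Cov}(x)\le2\lambda^{-2}\mathrm{Id}$ and $\nu(|x(u)|>t)\le e^{-\lambda t}$.*

*(ii) For locally Lipschitz $g$, we have $\mathrm{Var}\,g(\sigma)\le\lambda^{-2}\mathbb E\|\nabla g\|^2$. If $g$ is $1$-Lipschitz, then $\mathrm{Prob}(|g-\mathbb Eg|>t)\le2e^{-\lambda^2t^2/2}$.*

*(iii) For a symmetric matrix $B$, we have $\partial_{\sigma_u}\mathrm{tr}(BM)=2\sigma_u\langle q_u,Bq_u\rangle$, where $q_u=(\mathrm{Id}-2MQ)\mathbf 1_u$.*

*Proof.* The product of $\sigma^0_u$ and an independent standard Gaussian has the density $\frac\lambda2e^{-\lambda|t|}$. Hence $\nu$ is a marginal of the density proportional to

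$$\exp\big(-\tfrac12\lambda^2\|\sigma\|^2-\tfrac12\langle x,(\sigma^{-2}+2Q)x\rangle\big).$$

The density of $\sigma$ is proportional to $e^{-\lambda^2\|\sigma\|^2/2}\det(\sigma^{-2}+2Q)^{-1/2}$. Expanding in principal minors gives

$$\det(\sigma^{-2}+2Q)=\sum_{U\subset\Lambda_d}\det(2Q_{UU})\prod_{u\notin U}\sigma_u^{-2},$$

with nonnegative coefficients. After multiplication by $\prod_u\sigma_u^2$, this expression increases in each coordinate. The law of $\sigma$ thus has a decreasing density with respect to that of $\sigma^0$, and Harris' inequality [12] gives (i).

Each term of the expansion is log-convex in $\sigma$, hence so is the sum. The density of $\sigma$ is therefore $e^{-W}$ with $\nabla^2W\ge\lambda^2\mathrm{Id}$ on a convex set. Part (ii) states the standard Poincaré and concentration inequalities for such densities [14].

Finally, $\partial_{\sigma_u}M=2\sigma_u^{-3}M\mathbf 1_u\mathbf 1_u^TM$ and $M\mathbf 1_u=\sigma_u^2q_u$, which gives (iii). $\square$

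We next introduce vector fields which move the energies without changing signs. On each open orthant, put

$$g_0=\mathrm{sgn}\,x,\qquad g_k=2A_kx\quad(k\ge1),\qquad Y_j(u)=|x(u)|\,g_j(u).$$

Thus $g_j=d\,\nabla\phi_j$. For $0\le j,k\le K$, define

$$S_j=Y_j\cdot\nabla H_\beta-\mathrm{div}\,Y_j,\qquad\Gamma_{jk}=Y_j\cdot\nabla\phi_k=d^{-1}\sum_u|x(u)|\,g_j(u)g_k(u).$$

**Lemma A.2.** *We have $\mathbb ES_j^2\le Cd$ and $\nu(\Gamma\ge c\,\mathrm{Id})\ge9/10$. Furthermore,*

$$c\,\mathrm{Id}\le d\,\mathrm{Cov}(\Phi_d)\le C\,\mathrm{Id}.$$

*Proof.* Since $Y_j(u)$ vanishes at $x(u)=0$, integration by parts on an orthant has no boundary term. For any function $\psi$ which is polynomial on each orthant,

$$\mathbb E(\psi S_j)=\mathbb E(Y_j\cdot\nabla\psi).\tag{10}$$

Take $\psi=S_j$. Then $Y_j\cdot\nabla S_j$ is a sum of $O(d)$ monomials with bounded degrees and coefficients. Lemma A.1(i) gives $\mathbb ES_j^2\le Cd$.

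*Nondegeneracy of $\Gamma$.* Given the other coordinates, $x(u)$ has a density proportional to $e^{-W(t)}$, where $W(t)=\lambda|t|+Q_{uu}t^2+at$. At the minimizer $t_0$,

$$W(t)-W(t_0)\le2\lambda|t-t_0|+Q_{uu}(t-t_0)^2,$$

so this density is at most $C$. Marginals on a fixed number of sites therefore have uniformly bounded densities. They are also tight.

Fix sites $u_0,\dots,u_K$ with disjoint interaction neighborhoods. On each orthant, the components of $g(u)=(g_j(u))_j$ are linearly independent affine functions of $x$. The vectors $g(u_i)$ depend on disjoint sets of variables, so their determinant is a nonzero polynomial. It follows that

$$\Gamma^0=\sum_i|x(u_i)|\,g(u_i)g(u_i)^T$$

is positive definite almost everywhere. Tightness and the density bound give $\nu(\Gamma^0\ge c\,\mathrm{Id})\ge19/20$ for small $c$. By Markov's inequality, with probability at least $9/10$, at least half of the translates of $\Gamma^0$ satisfy this bound. The average of all translates is $(K+1)\Gamma$, which proves the claim.

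*Covariance bounds.* For a unit vector $\theta$, (10) gives

$$\mathbb E\big[(\theta\cdot S)\ \theta\cdot(\Phi_d-m_d)\big]=\theta^T(\mathbb E\Gamma)\theta\ge c.$$

The Cauchy–Schwarz inequality yields $\mathrm{Var}(\theta\cdot\Phi_d)\ge c/d$. For the upper bound, Lemma A.1 gives

$$\mathrm{Var}\langle x,A_kx\rangle=2\,\mathbb E\,\mathrm{tr}\big((A_kM)^2\big)+\mathrm{Var}\,\mathrm{tr}(A_kM)\le C\,\mathbb E\sum_u\big(\sigma_u^4+\|q_u\|^8\big).$$

The sum $\sum_u\|q_u\|^8$ is at most the eighth power of the Schatten $8$-norm of $\mathrm{Id}-2MQ$. Since $0\le M\le\sigma^2$, it is at most $C\sum_u(1+\sigma_u^{16})$. The variance is therefore $O(d)$. The same bound for $\|x\|_1$ follows from $S_0=\lambda\|x\|_1+2\langle x,Qx\rangle-d$. $\square$

## Appendix B. Proof of Proposition 2.1

### B.1 Proof of part (i)

Let $Q,Q'$ be positive semidefinite matrices. Differentiating along the segment between them and using Lemma A.1(i), we get

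$$|\log\mathcal Z-\log\mathcal Z'|\le2\lambda^{-2}\sum_{u,v}|Q_{uv}-Q'_{uv}|.$$

Pack the grid with cubes of side $k$, leaving $O(dk/n)$ sites uncovered. Let $Q'$ retain only the entries of $Q$ which join two sites of the same cube. If $\mathcal Z_k$ is the partition function of one cube, then

$$\limsup_{d\to\infty}|p_d-k^{-\ell}\log\mathcal Z_k|\le C/k.$$

Hence $p_d$ converges. Since $\nabla^2p_d=d\,\mathrm{Cov}(\Phi_d)$, Lemma A.2 and the Arzelà–Ascoli theorem give the uniform convergence of $p_d$ and $m_d$ on compact sets. The lower bound on the Hessians makes $p$ strictly convex.

### B.2 Proof of part (ii)

The dual cone of $\{Q\ge0\}$ is $\mathcal C$. A point $\beta$ thus minimizes $p(\beta)+\beta\cdot y$ over $\mathcal B$ if and only if $y=m(\beta)+(0,e)$ with $e\in\mathcal C$ and $Q\cdot e=0$. Strict convexity gives uniqueness.

Integrating over the cube $\|x\|_\infty\le(1+|\beta|)^{-1}$ shows that $p(\beta)\ge-\log(1+|\beta|)-C$. Since $y_0>0$ and $y'$ is interior to $\mathcal C$, we also have $\beta\cdot y\ge c|\beta|$ on $\mathcal B$. For $0<\lambda_*\le1$, there is therefore a minimizer $\beta$ over $\mathcal B\cap\{\lambda\ge\lambda_*\}$, bounded independently of $\lambda_*$. Writing $m(\beta)=(m_0,m')$, the first order conditions read

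$$m_0\le y_0,\qquad e=y'-m'\in\mathcal C,\qquad Q\cdot e=0.$$

The marginals of $\nu_\beta$ are even and log-concave. Such a variable satisfies $\mathbb Ex(u)^2\le2(\mathbb E|x(u)|)^2$ [13]. Hence $m_1\le2y_0^2<y_1$ and $e\ne0$. It follows that $Q$ has a zero $\omega_*$, so that $Q(\omega)\le C|\omega-\omega_*|^2$.

It remains to exclude $\lambda=\lambda_*$. The inequalities $0\le|t|\le t^2+1/4$ compare $p$ with Gaussian integrals:

$$p(\lambda,Q)\ge-\frac\lambda4+\frac12\int\log\frac{\pi}{Q+\lambda},\qquad p(\lambda,Q+2\lambda)\le\frac12\int\log\frac{\pi}{Q+2\lambda}.$$

By convexity and $\log(1+t)\ge t/(1+t)$,

$$y_1\ge m_1\ge\frac{p(\lambda,Q)-p(\lambda,Q+2\lambda)}{2\lambda}\ge\frac14\int\frac{1}{C|\omega-\omega_*|^2+2\lambda}-\frac18.$$

For $\ell\le2$, the integral diverges as $\lambda\to0$. So $\lambda$ has a positive lower bound independent of $\lambda_*$. Taking $\lambda_*$ below this bound gives (2).

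### B.3 Proof of part (iii)

Minimize $p_d(\cdot)+(\cdot)\cdot z_d$ over a compact neighborhood of $\beta$ in $\mathcal B$. By (i), the minimizer $\beta_d$ tends to $\beta$. For large $d$ it is thus a local minimizer over $\mathcal B$, and its first order conditions give the decomposition. Finally, $m_d(\beta_d)\to m(\beta)$ by (i). $\square$

## Appendix C. Proof of Theorem 3.2

We drop the index $d$ from $\beta,f,s,z,\eta$, and write $H=H_\beta$ and $R=\log d$. By (3), we have $\|f\|^2\le Cd$ and $\|f\|_1\le Cs$. Also $sR^k=o(d)$ for every fixed $k$.

### C.1 Lower bound

We prove that

$$\nu(\Omega_d(z,\eta))\ge e^{-s-o(s)}.\tag{11}$$

By (3), we can choose $\rho=o(\sqrt{s/d})$ such that

$$d^{-1/2}+s/d+|m_d(\beta)+\Phi_d(f)-z|=o(\rho).$$

Note that $\rho R^4\to0$. Let $\mathcal T$ be the set of signals without zero coefficients which satisfy, for all $j,k$,

$$\Gamma\ge c\,\mathrm{Id},\qquad\|x\|_\infty\le R^2,\qquad\sum_ux(u)^4\le Cd,\qquad|S_j|\le C\sqrt d,$$

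$$|\Phi_d(x)-m_d(\beta)|\le C/\sqrt d,\qquad|\langle x,A_kf\rangle|\le C\sqrt d,\qquad|\langle x,Qf\rangle|\le C\sqrt s.$$

Lemmas A.1 and A.2 give $\nu(\mathcal T)\ge1/2$ for large $C$. For the last condition we use $\|Qf\|^2\le C\langle f,Qf\rangle\le Cs$.

For $\theta\in\mathbb R^{K+1}$ with $\|\theta\|\le2\rho$, define

$$T_\theta x=x+\sum_j\theta_jY_j(x).$$

On the cube $\|x\|_\infty\le R^2$, this map preserves each open orthant, and its differential is $\mathrm{Id}+O(\rho R^2)$ in operator norm. It is therefore injective on $\mathcal T$. On $\mathcal T$ we also have

$$\|Y_j\|_\infty\le CR^4,\qquad\|Y_j\|^2\le Cd,\qquad\|DY_j\|_{\rm HS}^2\le Cd.$$

*Reaching the microcanonical set.* Each $\phi_j$ has degree at most two on an orthant, so $\Phi_d(T_\theta x)=\Phi_d(x)+\Gamma\theta+O(\rho^2)$. Adding $f$ changes $\phi_0$ by $O(s/d)$. It changes $\phi_k$, for $k\ge1$, by $\phi_k(f)+O(d^{-1/2}+\rho R^4s/d)$. Uniformly in $x\in\mathcal T$ and in $\theta$, we get

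$$\Phi_d(T_\theta x+f)-z=\Gamma\theta+o(\rho).$$

On the sphere $\|\theta\|=\rho$, this vector has a positive inner product with $\theta$. By Brouwer's theorem, it vanishes at some point inside the sphere. It is also $C$-Lipschitz in $\theta$. For each $x\in\mathcal T$, the set of $\theta$ such that $T_\theta x+f\in\Omega_d(z,\eta)$ thus has volume at least $c\eta^{K+1}$.

*Cost of the transport.* Taylor expansions give

$$H(T_\theta x)-\log\det DT_\theta(x)=H(x)+\theta\cdot S+O(\rho^2d)=H(x)+o(s).$$

Moreover, $\langle T_\theta x,Qf\rangle=O(\sqrt s+\rho R^4s)=o(s)$, so that $H(T_\theta x+f)\le H(T_\theta x)+s+o(s)$. For each fixed $\theta$, a change of variables yields

$$\nu(\Omega_d(z,\eta))\ge e^{-s-o(s)}\,\nu\big\{x\in\mathcal T:\ T_\theta x+f\in\Omega_d(z,\eta)\big\}.$$

Integrating over $\theta$ gives the lower bound $c\eta^{K+1}e^{-s-o(s)}$. Since $\log(1/\eta)=o(s)$ by (1), this proves (11).

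### C.2 Upper bound

We prove that for large $d$,

$$\nu\big(\Omega_d(z,2\eta)\setminus\mathcal G_d(\delta)\big)\le3e^{-(1+3\delta/4)s}.\tag{12}$$

With the coupling of Lemma A.1, define

$$D=\{u:\sigma_u>R\},\qquad F=\mathbb E(x\mid\sigma,x_D),\qquad W=x-F.$$

Given $\sigma$, the vectors $F$ and $W$ are independent and Gaussian, and $\langle F,M^{-1}F\rangle$ is a chi-square variable with $|D|$ degrees of freedom. The covariance $M^D$ of $W$ is the inverse of the restriction of $\sigma^{-2}+2Q$ to $D^c$, extended by zero. In particular, $M^D\le R^2\,\mathrm{Id}$.

*Cost of the condensate.* Let

$$J=\tfrac12\lambda^2\sum_{u\in D}\sigma_u^2+\tfrac12\langle F,M^{-1}F\rangle.$$

For fixed $0<t<1$, integrating the chi-square variable and applying Lemma A.1(i) gives

$$\mathbb Ee^{(1-t)J}=\mathbb E\prod_{u\in D}t^{-1/2}e^{(1-t)\lambda^2\sigma_u^2/2}\le\big(1+t^{-3/2}e^{-t\lambda^2R^2/2}\big)^d\longrightarrow1.$$

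Taking $t$ small, we find that $J\le(1+\delta)s$ outside an event of probability $2e^{-(1+3\delta/4)s}$. We assume this bound from now on.

The quantity $J$ is the sum of $\langle F,QF\rangle$ and of one term per site. This term is at least $\lambda|F(u)|$ if $u\in D$, and at least $F(u)^2/(2R^2)$ otherwise. The first of these two expressions is the smaller one when $|F(u)|>2\lambda R^2$. With $F'=F\,1_{|F|>2\lambda R^2}$, we obtain

$$\lambda\|F'\|_1+\langle F,QF\rangle+\frac{\|F-F'\|^2}{2R^2}\le J\le(1+\delta)s.\tag{13}$$

This gives (4) and $\|F-F'\|^2=o(d)$. Both $D$ and the support of $F'$ have at most $Cs/R^2$ points.

*Energy of the background.* Fix a small $\gamma>0$ and let $\bar\sigma_u=\min(\sigma_u,R)$. Outside an event of probability $C\exp(-c\gamma^2d/R^{10})$, the following hold for all $k\ge1$:

- (a) $|\mathrm{tr}(A_kM(\bar\sigma))-d\,m_{d,k}(\beta)|\le\gamma d$;
- (b) $|\langle W,A_kW\rangle-\mathrm{tr}(A_kM^D)|\le\gamma d$;
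- (c) $|\langle W,A_kF\rangle|\le\gamma\sqrt d\,\|F\|$;
- (d) $\|W-W'\|\le\gamma\sqrt d$ for some $W'$ with $\|W'\|_\infty\le R^2/2$.

For (a), Lemma A.1(iii) shows that the trace is $CR^5\sqrt d$-Lipschitz in $\sigma$. Its mean is $d\,m_{d,k}(\beta)+o(1)$, because $\mathrm{Prob}(D\ne\emptyset)\le de^{-\lambda^2R^2/2}$. We then apply Lemma A.1(ii).

The other bounds hold conditionally on $\sigma$ and $F$. Bound (b) is the Hanson–Wright inequality [17] for a quadratic form of norm $O(R^2)$ in $d$ standard Gaussians. Bound (c) is a Gaussian tail estimate. Bound (d) is Gaussian concentration for the distance from $W$ to a cube, whose mean tends to zero. Since $s\le d^{1-c}$, the total exceptional probability is below $e^{-(1+3\delta/4)s}$ for large $d$.

*Identification of the condensate.* By the Schur complement formula, $M(\bar\sigma)-M^D$ is positive semidefinite, with rank at most $|D|$ and norm at most $R^2$. The traces in (a) and (b) thus differ by $O(s)=o(d)$.

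Now let $x\in\Omega_d(z,2\eta)$. Taking $k=1$ gives $\|W\|\le C\sqrt d$, and hence $\|F\|\le C\sqrt d$. Expanding $\phi_k(W+F)$ and using (3), we get

$$\phi_k(F)=z_k-m_{d,k}(\beta)+O(\gamma)=\phi_k(f)+O(\gamma).$$

Write $x=F'+W'+E$, where $\|E\|\le2\gamma\sqrt d$ by (13) and (d). On the support of $F'$, we have $|x^\sharp-F'|\le\frac32R^2+|E|$. Elsewhere, $|x^\sharp|\le2|E|$. Therefore

$$\|x^\sharp-F'\|^2\le CsR^2+C\gamma^2d.$$

For $\gamma$ small enough in terms of $\delta$, it follows that $x\in\mathcal G_d(\delta)$. This proves (12).

### C.3 Proof of parts (i) and (ii)

On $\Omega_d(z,2\eta)$, the energy $H=d\,\beta\cdot\Phi_d$ varies by $O(1/d)$. The density of $\nu$ is thus constant there, up to a factor $1+o(1)$. Part (i) follows from (11) and (12).

For (ii), choose a maximal $\eta$-separated subset of the ball of center $y$ and radius $\epsilon_d-\eta$. It has at most $Cd^{2K+2}$ points $z$. The sets $\Omega_d(z,2\eta)$ cover $\Omega_d(y,\epsilon_d)$, and each $\Omega_d(z,\eta)$ is contained in it. Let $z_d$ be a point which maximizes the volume of $\Omega_d(z,2\eta)\setminus\mathcal A_d$. Part (i), applied to this sequence, gives

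$$\mathrm{Prob}(X\notin\mathcal A_d)\le Cd^{2K+2}e^{-\delta s_d/2}\longrightarrow0.\qquad\square$$

## Appendix D. Proof of Theorem 4.1

Write $q(g)=(\langle g,A_kg\rangle)_k$. The values of $q$ on finitely supported signals form a convex cone, since $q$ is additive on signals with distant supports. Cosines restricted to large cubes show that the closure of this cone contains every $A(\omega)$. The cone therefore contains the interior of $\mathcal C$, and $I(e)<\infty$.

Let $\delta_0$ be the required accuracy, and choose a feasible $g^0$ with $\|g^0\|_1\le I(e)+\delta_0/2$. The signals $A_kg^0$ are linearly independent, because a product of nonzero trigonometric polynomials is nonzero. By the implicit function theorem, each $\tilde e$ near $e$ equals $q(g[\tilde e])$, where $g[\tilde e]$ is supported in a fixed finite set and tends to $g^0$ as $\tilde e\to e$.

Given $z_d\to y$, set

$$\beta_d=(1/z_{d,0},\,0),\qquad e_d=z_d'-2z_{d,0}^2\int A,\qquad f_d=\sqrt d\;g[e_d].$$

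Then $s_d\asymp\sqrt d$. The error in (3) is $\phi_0(f_d)=O(d^{-1/2})$, so this is a trial sequence.

Let $x\in\mathcal G_d(\delta)$. By averaging over translations, there is an unrolling whose boundary layer, of width equal to the interaction range, carries a fraction $O(1/n)$ of $\|F'\|_1$. Delete this layer from $F'/\sqrt d$ and call the result $g^1$. For large $d$, it is within $O(\delta)$ of the unrolled $x^\sharp/\sqrt d$, and

$$\|g^1\|_1\le\|g^0\|_1+O(\delta),\qquad q(g^1)=e+O(\delta).$$

Put $t=\sqrt\delta$ and $\tilde e=(e-(1-t)q(g^1))/t=e+O(\sqrt\delta)$. Let $g$ be the sum of $\sqrt{1-t}\,g^1$ and of a distant translate of $\sqrt t\,g[\tilde e]$. Then $q(g)=e$ and $\|g-g^1\|_1=O(\delta^{1/4})$. For small $\delta$, every $x\in\mathcal G_d(\delta)$ thus has the required property with accuracy $\delta_0$. Theorem 3.2(ii) concludes. $\square$

## Appendix E. Proof of Theorem 4.3

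We first solve (6). We then compute the energies of a sampled packet, and prove that signals of nearly minimal cost are close to one packet. In E.2 and E.3, the scale $L$ is any sequence with $L\to\infty$ and $L=o(n)$, and $h=\sqrt{d/L^\ell}$. We set $\iota=1$ if $\omega_0=0$, and $\iota=\sqrt2$ otherwise.

### E.1 The continuous problem

A linear change of variables reduces (6) to $\Sigma=\mathrm{Id}$. Under a dilation by $t$ which preserves the $L^2$ norm, the two terms $a,b$ of $\mathcal E$ become $at^{\ell/2}$ and $bt^{-2}$. The minimum of their sum is a constant times $(a^{4/\ell}b)^{\ell/(\ell+4)}$. By the Carlen–Loss theorem, the nonnegative minimizers are the translates of $G_r$, where $r$ is fixed by the stationarity condition $\ell a=4b$. The minimal value is

$$\mathcal E_*(w)=c\,w^{(\ell+2)/(\ell+4)}.\tag{14}$$

In the unit ball we have $-\Delta N=\zeta^2(N-1)$, and $N$ and $\nabla N$ vanish on the boundary. Testing this equation against $1$, $N$ and $t\cdot\nabla N$ gives

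$$\int N=v_\ell,\qquad\int N^2=\frac{\ell+2}{2}v_\ell,\qquad\int|\nabla N|^2=\frac\ell2\zeta^2v_\ell.$$

Stationarity then reads $\alpha=\kappa\lambda r^2/(2\zeta^2)$. Together with $w=\frac{\ell+2}2v_\ell\,\alpha^2r^\ell\sqrt{\det\Sigma}$, this gives (8). For every $r$ we also have

$$\int|\Sigma^{1/2}\nabla G_r|^2=\frac{\ell\zeta^2w}{(\ell+2)r^2}.\tag{15}$$

If $G$ is a complex minimizer, then $|G|$ is a minimizer as well. On the open ellipsoid where $|G|>0$,

$$|\Sigma^{1/2}\nabla G|^2=\big|\Sigma^{1/2}\nabla|G|\big|^2+|G|^2\,\big|\Sigma^{1/2}\nabla(G/|G|)\big|^2.$$

The phase of $G$ is therefore constant. The complex minimizers are thus the functions $e^{i\varphi}G_r(\cdot-t_0)$.

### E.2 Sampled packets

Let $\omega_d\to\omega_0$. If $\omega_0=0$, we take $\omega_d=0$ and real envelopes. If $U_d\to U$ in $L^2(B)$ on a ball $B$, then

$$\int_B\big|\iota\,\mathrm{Re}(e^{i\omega_d\cdot\lfloor Lt\rfloor}U_d)\big|\to\kappa\int_B|U|,\qquad\int_B\big|\iota\,\mathrm{Re}(e^{i\omega_d\cdot\lfloor Lt\rfloor}U_d)\big|^2\to\int_B|U|^2.\tag{16}$$

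This is immediate if $\omega_0=0$. Otherwise, for each integer $k\ne0$, the frequency $k\omega_d$ stays away from $2\pi\mathbb Z^\ell$, so $e^{ik\omega_d\cdot\lfloor Lt\rfloor}$ tends weakly to zero. We obtain (16) by approximating $|\cos|$ uniformly with trigonometric polynomials, and by expanding $\cos^2$.

Let $G=G_r$ and $w_d\to w$. Define

$$f_d(u)=c_d\,h\,\iota\,G(u/L)\cos(\omega_d\cdot u),\qquad\text{with }c_d>0\text{ such that }\|f_d\|^2=w_dd.\tag{17}$$

By (16), we have $c_d\to1$ and $\|f_d\|_1=hL^\ell(\kappa\int G+o(1))$. For a fixed $\tau\in\mathbb Z^\ell$, we claim that

$$\frac1d\sum_uf_d(u)f_d(u+\tau)=\cos(\omega_d\cdot\tau)\Big(w_d-\frac1{2L^2}\int(\tau\cdot\nabla G)^2\Big)+o(L^{-2}).$$

Expand the product of the two cosines. For the nonoscillating term, apply $2ab=a^2+b^2-(a-b)^2$ to the two values of $G$ and use Riemann sums.

When $\omega_0\ne0$ there is also a term of frequency $2\omega_d$. We sum it by parts three times, along a coordinate where $2\omega_0\not\equiv0$ modulo $2\pi$. The third differences of $G(u/L)G((u+\tau)/L)$ are $O(L^{-3})$, except at $O(L^{\ell-1})$ sites near the boundary of the support, where they are $O(L^{-2})$. After normalization this term is $O(L^{-3})$, which proves the claim.

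For symbols $B$ with bounded degrees and coefficients, it follows that

$$\frac1d\langle f_d,Bf_d\rangle=w_dB(\omega_d)+\frac1{2L^2}\int\nabla G\cdot\nabla^2B(\omega_0)\nabla G+o(L^{-2}).\tag{18}$$

### E.3 Compactness

The next lemma follows the concentration-compactness method of Lions [15].

**Lemma E.1.** *Let $B_d\ge0$ be symbols of bounded degree which converge to a symbol with a simple well at $\omega_0$ and matrix $\Sigma$. Suppose that $B_d(\omega_d)=0$, with $\omega_d$ as in E.2. Let $F,F'$ be sequences of signals such that $\|F-F'\|^2=o(d)$, $\|F\|^2/d\to w>0$, and*

$$\frac{\lambda\|F'\|_1}{hL^\ell}+\frac{L^2}{d}\langle F,B_dF\rangle\le\mathcal E_*(w)+o(1).\tag{19}$$

*Then $F$ is within $o(\sqrt d)$ of a packet as in (7), whose envelope is the minimizer $G_r$ and whose frequency tends to $\omega_0$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence.

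*Demodulation.* Write $F(u)=\sum_\xi a_\xi e^{i\xi\cdot u}$, with $\xi$ in the dual grid. Let $\omega'$ be a point of this grid nearest to $\omega_d$, so that $L|\omega'-\omega_d|\to0$. On the continuous torus of side $n/L$, whose volume is $h^2$, define

$$U(t)=\frac\iota h\sum_{|\xi-\omega'|\le L^{-1/2}}a_\xi\,e^{iL(\xi-\omega')\cdot t},$$

$$Y(t)=\iota\,\mathrm{Re}\big(e^{i\omega'\cdot\lfloor Lt\rfloor}U(t)\big),\qquad Z(t)=h^{-1}F'(\lfloor Lt\rfloor).$$

If $\omega_0=0$, then $U$ is real.

We have $B_d(\xi)\ge c\,\mathrm{dist}(\xi,\pm\omega_d)^2$. By (19), the frequencies at distance more than $L^{-1/2}$ from $\pm\omega'$ contribute $O(1/L)$ to $\sum|a_\xi|^2$. Hence $\int|U|^2\to w$. Plancherel's formula, applied to each shift of the grid, gives

$$\int|U(t)-U(\lfloor Lt\rfloor/L)|^2\,dt=O(1/L).$$

It follows that $\|Y-Z\|_2\to0$ and $\int Y^2\to w$. Expanding $B_d$ to second order at $\pm\omega_d$ turns (19) into

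$$\lambda\int|Z|+\int|\Sigma^{1/2}\nabla U|^2\le\mathcal E_*(w)+o(1).\tag{20}$$

In particular, $U$ is bounded in $H^1$ and $Z$ is bounded in $L^1$.

*No diffuse mass.* Divide the torus into equal cubes of side between $1$ and $2$. Let $\mathcal O_\gamma$ be the union of the cubes on which $\int|U|^2\le\gamma$. The Gagliardo–Nirenberg inequality on each cube gives

$$\int_{\mathcal O_\gamma}|U|^{2+4/\ell}\le C\gamma^{2/\ell}\|U\|_{H^1}^2.$$

For $a>0$, we have $\min(Y^2,a^2)\le2a|Z|+2(Y-Z)^2$. Splitting according to whether $|Y|\le a$, we get

$$\int_{\mathcal O_\gamma}Y^2\le Ca+Ca^{-4/\ell}\gamma^{2/\ell}+o(1).\tag{21}$$

This is arbitrarily small if we choose first $a$ and then $\gamma$. At most $C/\gamma$ cubes lie outside $\mathcal O_\gamma$.

*A single packet.* Rank the cubes by decreasing $\int|U|^2$. Along a subsequence, the distance between the cubes of any two given ranks either stays bounded or tends to infinity. This divides the ranks into classes. For each class, choose a point $t_j\in L^{-1}\mathbb Z^\ell$ in its first cube. Along a further subsequence,

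$$e^{i\omega'\cdot Lt_j}\,U(t_j+\cdot)\longrightarrow U^j$$

weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. Balls of fixed radius around distinct $t_j$ are eventually disjoint. From (16), (21) and (20), we deduce

$$\sum_j\|U^j\|_2^2=w,\qquad\sum_j\mathcal E(U^j)\le\mathcal E_*(w).$$

The exponent in (14) is less than one. Exactly one $U^j$ is therefore nonzero, and it minimizes (6). By E.1 it equals $e^{i\varphi}G_r(\cdot-t_0)$. It carries the whole mass $w$, so $Y$ tends to zero in $L^2$ outside a fixed ball around $t_j$. Rounding the center to the grid and returning from $Y$ to $F$ proves the lemma. $\square$

### E.4 End of the proof

Let $L=d^{1/(\ell+4)}$, so that $hL^\ell=d/L^2$. Given $z_d\to y$, take $\beta_d$ and $e_d$ from Proposition 2.1(iii).

Since $e_d\ne0$ and $Q_d\cdot e_d=0$, the symbol $Q_d$ has zeros. They lie near $\pm\omega_0$, where $Q_d$ is strictly convex. The zero set is therefore $\{\pm\omega_d\}$ with $\omega_d\to\omega_0$. If $\omega_0=0$, then $\omega_d=0$ by evenness. It follows that $e_d=w_dA(\omega_d)$, with $w_d\to w$.

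Define $f_d$ by (17), with $r$ given by (8). By (18),

$$s_d=(\mathcal E_*(w)+o(1))\,d/L^2,\qquad m_d(\beta_d)+\Phi_d(f_d)-z_d=O(L^{-2}).$$

Since $\sqrt{s_d/d}\asymp L^{-1}$, this is a trial sequence.

Let $\mathcal A_d$ be the set of signals satisfying (7) with a given accuracy. We claim that $\mathcal G_d(\delta)\subset\mathcal A_d$ for some $\delta>0$ and all large $d$. Otherwise, there would be signals in $\mathcal G_d(\delta_d)\setminus\mathcal A_d$ along a subsequence, with $\delta_d\to0$. The associated $F,F'$ satisfy the hypotheses of Lemma E.1 with $B_d=Q_d$, which is a contradiction. Theorem 3.2(ii) concludes. $\square$

## Appendix F. Proof of Theorem 5.1

Here $\mathcal C=\{e:0\le e_2\le e_1\max P\}$, and $\max P>1$. Let $\beta^0=(1/y_0,0)$. The measure $\nu_{\beta^0}$ is a product of Laplace laws, with $m(\beta^0)=(y_0,2y_0^2,2y_0^2)$.

### F.1 Proof of parts (i) and (iii)

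In case (i), we have $0<e_2\le e_1$. So $e$ is interior to $\mathcal C$, and Theorem 4.1 applies.

In case (iii), the target is sparse and Proposition 2.1 gives (2). We cannot have $Q=0$, since this would give $e_2=y_2-2y_0^2<0$. As $Q\ge0$ has a zero, it is a positive multiple of $P$ or of $\max P-P$.

Strict convexity gives $(m(\beta)-m(\beta^0))\cdot(\beta-\beta^0)<0$. Using $m_0(\beta)=y_0$ and $Q\cdot e=0$, this becomes

$$Q\cdot(y_1-2y_0^2,\ y_2-2y_0^2)<0.$$

For a positive multiple of $\max P-P$, the left side is positive. Hence $Q=bP$, and Theorem 4.3 applies.

### F.2 Proof of part (ii)

We need the response of the background to a weak interaction.

**Lemma F.1.** *Let $\Theta=d\,\mathrm{Cov}_{\beta^0}(\Phi_d)$. As $\beta\to\beta^0$ in $\mathcal B$, uniformly in large $d$,*

$$m_d(\beta)=m(\beta^0)-\Theta(\beta-\beta^0)+o(|\beta-\beta^0|).$$

*Proof.* Put $t=|\beta-\beta^0|$. Each component of $m_d$ is the mean of $\psi=|x(0)|$ or $\psi=x(0)(A_kx)(0)$. This is an even function of the coefficients in a fixed finite set $U$. Given the other coefficients, the law of $x_U$ is the Laplace product law $\nu^0$ tilted by $e^{-\Delta}$, where

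$$\Delta=(\lambda-1/y_0)\|x_U\|_1+\langle x_U,Qx_U\rangle+2\langle x_U,Qx_{U^c}\rangle.$$

Boundedly many outside coefficients enter $\Delta$. They are all at most $t^{-1/4}$ in modulus, except on an event of probability $Ce^{-ct^{-1/4}}$. By the Cauchy–Schwarz inequality, that event contributes $o(t)$ to the mean. Outside it,

$$|\Delta|\le Ct^{3/4}(1+\|x_U\|^2),\qquad-\Delta\le Ct^{3/4}\|x_U\|_1.$$

A Taylor expansion shows that the conditional mean of $\psi$ is

$$\mathbb E_{\nu^0}\psi-\mathrm{Cov}_{\nu^0}(\psi,\Delta)+O(t^{3/2}).$$

The last term of $\Delta$ is odd in $x_U$, so it does not contribute to the covariance. The other two terms give $\mathrm{Cov}_{\beta^0}(\psi,H_\beta-H_{\beta^0})$, which is the required component of $\Theta(\beta-\beta^0)$. $\square$

The Laplace moments $\mathbb E|x(u)|^k=k!\,y_0^k$ give

$$\Theta_{00}=y_0^2,\qquad\Theta_{02}=4y_0^3,\qquad\Theta_{22}=\Big(12+8\int P^2\Big)y_0^4.$$

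Let $L=d^{1/(\ell+8)}$, so that $hL^\ell=d/L^4$. For a constant $b>0$, set

$$\lambda_d=1/y_0-4y_0bL^{-2},\qquad Q_d=bL^{-2}P.$$

By Lemma F.1,

$$m_{d,0}(\beta_d)=y_0+o(L^{-2}),\qquad m_{d,2}(\beta_d)=2y_0^2-Vy_0^4\,bL^{-2}+o(L^{-2}).\tag{22}$$

Consider problem (6) with $\lambda=1/y_0$, with the matrix $b\Sigma$ and with $w=y_1-2y_0^2$. By (8), its minimizer is the envelope $G_r$ built on $\Sigma$, where

$$r^{\ell+4}=\frac{8\,\zeta^4\,w\,b^2y_0^2}{(\ell+2)\,v_\ell\,\kappa^2\sqrt{\det\Sigma}}.\tag{23}$$

We choose $b$ so that the packet uses exactly the energy released in (22). By (15), this means

$$Vy_0^4\,b=\frac{\ell\zeta^2w}{(\ell+2)r^2}.\tag{24}$$

Equations (23) and (24) have a unique positive solution $(b,r)$. Eliminating $b$ gives (9).

Now let $|z_d-y|\le\epsilon_d=o(L^{-2})$. Define $f_d$ by (17), with $\omega_d=\omega_0$ and $w_d=z_{d,1}-m_{d,1}(\beta_d)\to w$. From (18), (22) and (24), we obtain

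$$s_d=(\mathcal E_*(w)+o(1))\,d/L^4,\qquad m_d(\beta_d)+\Phi_d(f_d)-z_d=o(L^{-2}).$$

Since $\sqrt{s_d/d}\asymp L^{-2}$, this is a trial sequence. When $\delta\to0$, dividing (4) by $d/L^4$ gives (19) with $B_d=bP$. We conclude as in E.4, by Lemma E.1 and Theorem 3.2(ii). $\square$
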